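# EPSILON SOLUTIONS AND DUALITY IN QUASICONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## PREFACE

Vályi's strong duality theorem for ε-solutions requires a convex objective, the Slater condition and a proper solution. This paper keeps his Lagrangian and his dual problem, and treats finite dimensional problems with continuous data, a compact convex domain, convex constraints and a cone-quasiconvex objective. There is no duality gap if a single nonzero positive scalarization of the objective is convex, or if there are more objectives than variables. Vályi's theorem itself remains true if the objective is Lipschitz and one strictly positive scalarization is convex. The linear multipliers so obtained can exist where no supporting hyperplane does.

## CONTENTS

1. Introduction
2. Epsilon Optimal Elements and Level Sets
3. Quasiconvexity and Duality
4. Multipliers and Conical Supports
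5. Conclusion
6. References

## 1. INTRODUCTION

Approximate solutions of vector optimization problems go back to S. S. Kutateladze [1]. Their Lagrangian duality was developed in 1987 by I. Vályi [2], on the basis of the exact theory in the book of Y. Sawaragi, H. Nakayama and T. Tanino [3]. He considered the Lagrangian $f(x)+Rg(x)$, where $R$ is a positive linear operator. For convex problems satisfying the Slater condition, he proved that a proper ε-solution yields an ε-saddle point and an ε-maximal element of the dual problem.

Later work extended these results to other notions of solution and to weaker forms of convexity; see W. D. Rong and Y. N. Wu [4], J. Dutta and V. Vetrivel [5], and C. Gutiérrez, L. Huerga, V. Novo and C. Tammer [6]. A general perturbation theory for exact solutions is due to N. Dinh and D. H. Long [7]. The existence proofs in this line of work separate two sets by a hyperplane and build the operator from the resulting scalar multiplier. F. García-Castaño and M. A. Melguizo-Padial [8] dispense with convexity, but they replace linear operators by convex processes. For integer programs, A. Dunbar, S. Sinha and A. J. Schaefer [9] observed that matrix multipliers can give better bounds than convexification.

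Here we show that linear operators suffice for a class of problems for which hyperplanes do not. The spaces are finite dimensional, the domain is compact and convex, the data are continuous and the constraints are convex. Convexity of $f$ with respect to the ordering cone $C$ means that $\lambda\circ f$ is convex for *every* positive functional $\lambda$. We assume instead that $f$ is $C$-quasiconvex, and prove the following.

- There is no duality gap if $\lambda\circ f$ is convex for *one* nonzero positive $\lambda$, or if there are fewer variables than objectives (Theorem 3.2). Strong duality then holds at every ε-solution $x_0$ for which $f(x_0)-\varepsilon$ is not itself a feasible value. Neither properness nor the Slater condition is needed.
- In general the gap is bounded by the lack of convexity of the *best* scalarization. For $m$ componentwise ordered $L$-Lipschitz objectives it is at most $L/m$ times the diameter of the domain, and this order is exact (Theorem 3.3).
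- Vályi's theorem holds, with its other hypotheses and its conclusion unchanged, if $f$ is Lipschitz and $\lambda\circ f$ is convex for one strictly positive $\lambda$. For convex $f$, the Slater condition and properness can be replaced by one weaker condition (Theorems 4.1 and 4.2).

One special case is elementary. If the order is componentwise and one *component* of $f$ is convex, the other components can be moved into the constraints, as in the book of V. Chankong and Y. Y. Haimes [10], and scalar duality closes the gap. For general functionals and cones our main tool is Brouwer's theorem. We use it in a way familiar from complementarity theory, see S. Karamardian [11], to obtain a cone version of the intersection lemma of C. Berge [12].

## 2. EPSILON OPTIMAL ELEMENTS AND LEVEL SETS

This section fixes the terminology and proves two topological propositions. The spaces $X$, $Y\ne\{0\}$ and $Z$ are real and finite dimensional. The cones $C\subset Y$ and $K\subset Z$ are closed, convex and pointed, have interior points, and have dual cones $C^+$ and $K^+$. In $Y$, and likewise in $Z$, we write
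$$y\le y' \iff y'-y\in C,\qquad y<y' \iff y'-y\in\operatorname{int}C .$$
The value of a functional $\lambda$ at $y$ is written $\lambda y$. The linear maps that send $K$ into $C$ form the cone $L^+(Z,Y)$.

Fix $e\in\operatorname{int}C$ and $\lambda_0\in\operatorname{int}C^+$ with $\lambda_0e=1$, and put
$$\|y\|=\min\{t\ge0:-te\le y\le te\},$$
$$B=\{c\in C:\lambda_0c=1\},\qquad T=\{v\in C:\lambda_0v\le1\}.$$
The sets $B$ and $T$ are compact and convex. The norms $|\cdot|$ on $X$ and $Z$ are arbitrary.

**Definition 2.1.** Let $\Delta\subset X$ be convex. A map $f:\Delta\to Y$ is *$C$-convex* if it satisfies Jensen's inequality in the order of $C$. It is *$C$-quasiconvex* (see D. T. Luc [13]) if all the level sets
$$S(y)=\{x\in\Delta:f(x)\le y\}$$
are convex.

We read the convexity hypotheses of [2] in this usual sense. **Throughout the paper we assume that**

(i) $\Delta$ is compact and convex, with nonempty interior;

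(ii) $f:\Delta\to Y$ and $g:\Delta\to Z$ are continuous;

(iii) $g$ is $K$-convex and $f$ is $C$-quasiconvex.

The interior condition can be arranged by passing to the affine hull of $\Delta$.

**Definition 2.2.** An element $y$ of $H\subset Y$ is *ε-minimal*, where $\varepsilon\in C$, if $(y-\varepsilon-C)\cap H\subset\{y-\varepsilon\}$. It is *properly ε-minimal* if some $\mu\in\operatorname{int}C^+$ satisfies $\mu(y-\varepsilon)\le\mu h$ for all $h\in H$. The *ε-maximal* elements are defined symmetrically.

**Definition 2.3.** Let $F=\{x\in\Delta:g(x)\le0\}$. A point $x_0\in F$ is a *(proper) ε-solution* if $f(x_0)$ is (properly) ε-minimal in $f(F)$. The *Slater condition* means that $g(x_1)<0$ for some $x_1\in\Delta$. For $R\in L^+(Z,Y)$ put
$$\Phi(x,R)=f(x)+Rg(x),\qquad \Omega(R)=\Phi(\Delta,R),\qquad D_\varepsilon(R)=\varepsilon\text{-min}\,(\Omega(R)+C).$$
The *dual problem* is to ε-maximize $\bigcup_R D_\varepsilon(R)$. A pair $(x_0,R)$ is an *ε-saddle point* if $\Phi(x_0,R)$ is ε-minimal in $\Omega(R)$ and ε-maximal in $\{\Phi(x_0,R'):R'\in L^+(Z,Y)\}$.

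These are the notions of [2]. It is convenient to attach multipliers to points of $Y$.

**Definition 2.4.** An operator $R\in L^+(Z,Y)$ is a *multiplier at $y$* if $\Phi(x,R)\le y$ implies $\Phi(x,R)=y$. It *excludes* $y$ if $y\notin\Omega(R)+C$, and then it is a multiplier at $y$. It is *elementary* if it has the form $c\otimes z:u\mapsto(zu)c$ with $c\in C$ and $z\in K^+$.

The set $P=f(F)+C$ is closed, and no point of it can be excluded. We say that there is *no duality gap* if every point outside $P$ can be excluded. Infeasibility will be measured by means of
$$d(u)=\operatorname{dist}(u,-K)=\max\{zu:z\in K^+,\ |z|\le1\}.$$
The function $d\circ g$ is convex and vanishes exactly on $F$.

**Proposition 2.1.** *Let $h:T\to Y$ be continuous and let $w\in Y$. Suppose that*

*(a) for every $v\in T$ there is $t\ge0$ with $h(v)\le w+tv$;*

*(b) $h(v)\not\le w$ for every $v\in B$.*

*Then $w\in h(T)$.*

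*Proof.* For $u\in Y$ put
$$\tau(u)=\min\{\tau\ge0:u+\tau e\in C\},\qquad \kappa(u)=\max\{1,\lambda_0(u+\tau(u)e)\}.$$
Then $\pi(u)=(u+\tau(u)e)/\kappa(u)$ maps $Y$ continuously into $T$. By Brouwer's theorem there is $v\in T$ with $v=\pi(v+w-h(v))$. With the corresponding values of $\tau$ and $\kappa$, this reads
$$h(v)=w+\tau e-(\kappa-1)v .$$
If $\tau>0$, then $v$ lies on the boundary of $C$, so $\mu v=0$ for some nonzero $\mu\in C^+$. This gives $\mu h(v)>\mu w$, contrary to (a). Thus $\tau=0$. If $\kappa>1$, then $v\in B$ and $h(v)\le w$, contrary to (b). Hence $h(v)=w$. ∎

For $c\in B$ we write
$$S_c(y)=\bigcup_{t\ge0}S(y+tc).$$
This is an increasing union of convex sets, so it is convex.

**Definition 2.5.** A convex set $G\subset\Delta$ *screens* $w$ if every $c\in B$ has a neighbourhood $U$ in $B$ such that $G\cap\bigcap_{c'\in U}S_{c'}(w)\neq\emptyset$.

**Proposition 2.2.** *Suppose that $G$ screens $w$. Then*

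*(a) there is a Lipschitz map $\sigma:B\to G$ with $\sigma(c)\in S_c(w)$ for all $c\in B$;*

*(b) some $x\in G$ satisfies $f(x)\le w$ or $f(x)>w$.*

*Proof.* Cover $B$ by finitely many open neighbourhoods $U_i$ as in the definition, with corresponding points $x_i\in G$. Take a subordinate Lipschitz partition of unity $(\beta_i)$ and put $\sigma(c)=\sum\beta_i(c)x_i$. The convexity of $G\cap S_c(w)$ gives (a).

For (b), suppose that $G\cap S(w)=\emptyset$. Define a continuous map on $T$ by
$$h(sc)=sf(\sigma(c))+(1-s)(w-e),\qquad c\in B,\ 0\le s\le1 .$$
It satisfies both conditions of Proposition 2.1, so $h(sc)=w$ for some $s$ and $c$. Neither $s=0$ nor $s=1$ is possible. Therefore $f(\sigma(c))=w+\frac{1-s}{s}e>w$. ∎

## 3. QUASICONVEXITY AND DUALITY

We shall show that a duality gap forces Jensen's inequality to fail in all positive directions at once, on a set whose image has interior points.

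Let $E(y)$ be the set of all finite convex combinations $\sum\theta_ix_i$ of points of $\Delta$ such that $\sum\theta_if(x_i)\le y$. Then $S(y)\subset E(y)$, the sets $E(y)$ increase with $y$, and
$$(1-\theta)E(y)+\theta E(y')\subset E\big((1-\theta)y+\theta y'\big),\qquad 0\le\theta\le1. \tag{1}$$
In particular $E(y)$ is convex. The points at which Jensen's inequality is strictly reversed form the set
$$N=\{x\in\Delta: x\in E(y)\text{ for some }y<f(x)\}.$$
If $\lambda\circ f$ is convex for one nonzero $\lambda\in C^+$, then $N=\emptyset$. Indeed, $x\in E(y)$ then implies $\lambda f(x)\le\lambda y$.

**Proposition 3.1.** *Suppose that no elementary operator excludes $y$. Then $S(y)\ne\emptyset$, and for all $c\in B$ and $\delta>0$ there is*
$$x\in S_c(y)\cap E(y+\delta e)\quad\text{with}\quad d(g(x))\le\delta .$$

*Proof.* The first statement says that the zero operator does not exclude $y$. For the second, consider
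$$A=\{(u,s)\in Z\times\mathbb R: g(x)\le u\text{ and }f(x)\le y+sc\text{ for some }x\in\Delta\}.$$
Given $z\in K^+$, there is $x$ with $f(x)+(zg(x))c\le y$. Thus $A$ contains the point $(g(x),-zg(x))$, at which $zu+s=0$.

We claim that the origin belongs to the closed convex hull of $A$. Otherwise $zu+\alpha s\ge1$ on $A$ for some pair $(z,\alpha)$. Since $A+(K\times\mathbb R_+)\subset A$, we have $z\in K^+$ and $\alpha\ge0$. On $A$ the coordinate $s$ is bounded below by $\min_\Delta\lambda_0(f-y)$. Hence $zu+\alpha's>0$ on $A$ for some $\alpha'>\alpha$. This contradicts the preceding paragraph, applied to $z/\alpha'$.

Consequently there is a convex combination of points $(u_i,s_i)\in A$ with
$$\Big|\sum\theta_iu_i\Big|\le\delta,\qquad \Big|\sum\theta_is_i\Big|\,\|c\|\le\delta .$$
Let $x_i$ be the corresponding points of $\Delta$ and put $x=\sum\theta_ix_i$. All the $x_i$ lie in $S_c(y)$, so $x$ does too. Moreover $\sum\theta_if(x_i)\le y+\delta e$ and $g(x)\le\sum\theta_iu_i$. ∎

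**Theorem 3.1.** *Suppose that no elementary operator excludes $y$, and let $w>y$, $w\notin P$. For every sufficiently small $\delta>0$ there is a Lipschitz map $\sigma:T\to E(y+\delta e)$ with the following property. If $h:T\to Y$ is continuous and $\|h-f\circ\sigma\|\le\delta$ on $T$, then*
$$h(T)\supset\{w':\|w'-w\|\le\delta\}.$$

*Proof.* For small $\delta$ we have $y+4\delta e\le w$. By compactness we may also assume that
$$\text{no }x\in\Delta\text{ satisfies both }d(g(x))\le\delta\text{ and }f(x)\le w+2\delta e. \tag{2}$$
Consider the convex set
$$G=\{x\in E(y+\delta e):d(g(x))\le\delta\}.$$
For every $c\in B$, Proposition 3.1 gives $x\in G$ and $t\ge0$ with $f(x)\le y+tc$. Then $f(x)\le y+\delta e+tc'$ whenever $t\|c'-c\|\le\delta$. So $G$ screens $y+\delta e$.

Take $\sigma:B\to G$ from Proposition 2.2 and a point $x^0\in S(y)$. Extend $\sigma$ to $T$ by
$$\sigma(sc)=(1-s)x^0+s\sigma(c),\qquad c\in B,\ 0\le s\le1 .$$
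The extension is Lipschitz, since $\sigma-x^0$ is positively homogeneous and Lipschitz on the compact base $B$. Both $x^0$ and $\sigma(c)$ lie in the convex set $E(y+\delta e)\cap S_c(y+\delta e)$, and hence so does $\sigma(sc)$.

Let $h$ and $w'$ be as in the statement. For every $v\in T$ there is $t\ge0$ with
$$h(v)\le f(\sigma(v))+\delta e\le y+2\delta e+tv\le w'+tv .$$
If $v\in B$ and $h(v)\le w'$, then $\sigma(v)\in G$ and $f(\sigma(v))\le w+2\delta e$, contrary to (2). Proposition 2.1 now gives $w'\in h(T)$. ∎

The duality theorem follows from this covering property.

**Theorem 3.2.** *Suppose that one of the following holds:*

*(A1) $\lambda\circ f$ is convex for some nonzero $\lambda\in C^+$ or, more generally, $f(N)$ has empty interior;*

*(A2) $\dim X<\dim Y$;*

*(A3) $f$ is locally Lipschitz on $\operatorname{int}\Delta$, and $\operatorname{rank}f'(x)<\dim Y$ for almost every $x\in N$.*

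*Then every $y\notin P$ is excluded by an elementary operator. In particular,*
$$f(F)+C=\bigcap_{R\in L^+(Z,Y)}\big(\Omega(R)+C\big).$$

*Proof.* Suppose that some $y\notin P$ is not so excluded. As $P$ is closed, there is $w>y$ outside $P$. Take $\delta$ and $\sigma$ from Theorem 3.1, with $y+4\delta e\le w$. Let $Q$ be the closed ball of radius $\delta$ about $w$. Every $w'\in Q$ satisfies $w'>y+2\delta e$, so
$$x\in E(y+2\delta e),\quad f(x)\in Q\quad\Longrightarrow\quad x\in N. \tag{3}$$

The choice $h=f\circ\sigma$ gives $Q\subset f(N)$, which contradicts (A1).

Under (A2), choose a polynomial map $p:X\to Y$ with $\|p-f\|\le\delta$ on $\Delta$. The choice $h=p\circ\sigma$ gives $Q\subset p(\Delta)$. This is impossible, because $p(\Delta)$ has measure zero.

Under (A3) we use two facts from [14]. Locally Lipschitz maps are differentiable almost everywhere. Also, a Lipschitz map $h$ between spaces of equal dimension satisfies $\operatorname{vol}h(V)\le\int_V|\det h'|$ for measurable $V$.

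For $a\in\operatorname{int}\Delta$ put $\sigma_a=(1-\theta)\sigma+\theta a$. Here $\theta\in(0,1)$ is fixed so small that, for all $a$,
$$\|f\circ\sigma_a-f\circ\sigma\|\le\delta,\qquad \theta\,\|f(a)-y-\delta e\|\le\delta .$$
The set $\sigma_a(T)$ is compact and lies in $\operatorname{int}\Delta$. By (1) it also lies in $E(y+2\delta e)$.

Let $N_0$ be a Borel null set containing the points of $\operatorname{int}\Delta$ where $f$ is not differentiable and the points of $N$ where $f'$ is surjective. For each $v\in T$, the set of those $a$ with $\sigma_a(v)\in N_0$ is null. By Fubini's theorem we can fix $a$ so that $\sigma_a(v)\notin N_0$ for almost every $v$.

Now $h=f\circ\sigma_a$ is Lipschitz, and it maps $V=h^{-1}(Q)$ onto $Q$ by Theorem 3.1. By (3) we have $\sigma_a(V)\subset N$. The chain rule therefore gives $\det h'=0$ almost everywhere on $V$. Hence $Q$ has measure zero, a contradiction. ∎

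When none of the three conditions holds, the gap can still be estimated. Following J.-P. Aubin and I. Ekeland [15], we measure the lack of convexity of $\varphi:\Delta\to\mathbb R$ by
$$\rho(\varphi)=\sup\Big\{\varphi\Big(\sum\theta_ix_i\Big)-\sum\theta_i\varphi(x_i)\Big\},$$
the supremum being taken over all finite convex combinations.

**Theorem 3.3.** *Let $w\notin P$ and $\eta\in C$. An elementary operator excludes $w-\eta$ in each of the following cases:*

*(a) $\lambda\eta\ge\rho(\lambda\circ f)$ for some nonzero $\lambda\in C^+$;*

*(b) $Y=\mathbb R^m$, $C=\mathbb R^m_+$, each $f_j$ is Lipschitz with constant $L_j>0$, and $\sum_j\eta_j/L_j\ge\operatorname{diam}\Delta$.*

*Proof.* Suppose that no elementary operator excludes $y=w-\eta$.

(a) Choose $t>0$ with $w+te\notin P$. Theorem 3.1, used with $\delta<t$, gives $x\in E(y+\delta e)$ with $f(x)=w+te$. Thus $\rho(\lambda\circ f)\ge\lambda\eta+(t-\delta)\lambda e>\lambda\eta$, a contradiction.

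(b) Each $f_j$ is quasiconvex, as one sees by taking the other levels large. Let $\delta>0$. Proposition 3.1, applied to the coordinate directions, gives $x^0\in S(y)$ and points $x^1,\dots,x^m$ such that
$$d(g(x^i))\le\delta,\qquad f_j(x^i)\le y_j\quad(j\ne i).$$
Choose $\theta_i\ge0$ with sum one and $\theta_iL_i\operatorname{diam}\Delta\le\eta_i$. Put $x=\sum_{i=1}^m\theta_ix^i$, so that $d(g(x))\le\delta$. The point $x+\theta_j(x^0-x^j)$ is a convex combination of points at which $f_j\le y_j$. Therefore
$$f_j(x)\le y_j+L_j\theta_j\operatorname{diam}\Delta\le w_j\qquad(j=1,\dots,m).$$
Letting $\delta\to0$ and using compactness, we obtain $w\in P$, a contradiction. ∎

The next examples show the limits of these theorems. In all our examples $Z=\mathbb R$ and $K=\mathbb R_+$, so a positive operator is a vector $r\in C$. When $C=\mathbb R^m_+$ we take $e=(1,\dots,1)$.

**Example 3.1.** For every cone $C$, quasiconvexity alone is insufficient when $\dim X=\dim Y$. Take $X=Y$, $\Delta=T$, $0<\theta\le\frac12$ and
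$$f(x)=\frac{x}{\theta+(1-\theta)\lambda_0x},\qquad g(x)=\theta-\lambda_0x .$$
Clearing the denominator shows that the level sets are convex, and the Slater condition holds. On $F$ we have $\lambda_0f\ge1/(2-\theta)$, so $e/4\notin P$.

If $\lambda_0r\ge2$, then $\Phi(r/\lambda_0r,\,r)\le0$. If $\theta$ is small enough, then $\Phi(0,r)=\theta r\le e/4$ for all $r\in C$ with $\lambda_0r\le2$. So no operator excludes $e/4$.

**Example 3.2.** Quasiconvexity cannot be omitted. Take $C=\mathbb R^2_+$, $\Delta=[-1,2]$, $g(x)=-x$ and $f(x)=(x+\varphi(x),\,x-\varphi(x))$. Here $\varphi$ is the piecewise linear function with values $0,1,1,-\frac32$ at $-1,0,1,2$. Since $f_1+f_2$ is linear, (A1), (A2) and (A3) all hold.

The point $y=(\frac12,\frac12)$ lies outside $P$, because $\max(f_1,f_2)\ge1$ on $F$. Nevertheless $\Phi(x,r)\le y$ holds at $x=-1$ if $r\le\frac32e$, at $x=1$ if $r_1\ge\frac32$, and at $x=2$ if $r_2\ge\frac32$.

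**Example 3.3.** Take $C=\mathbb R^m_+$, $\Delta=[0,1]^m$ with the maximum norm, $a=1/(2m)$ and
$$f_j(x)=\min(x_j,a),\qquad g(x)=\tfrac12-\sum_jx_j .$$
Then $te\notin P$ for $t<a$. No operator $r$ excludes $\frac a2e$: use $x=0$ if $r\le ae$, and the $j$-th unit vector if $r_j\ge a$. Thus the conclusion of Theorem 3.3, which holds here for $\eta=e/m$, fails for $\eta=\beta e$ and a suitable $w$ whenever $0\le\beta<1/(4m)$.

## 4. MULTIPLIERS AND CONICAL SUPPORTS

If $x_0$ is an ε-solution, then $f(x_0)-\varepsilon$ either lies outside $P$ or is an exact minimal value. The second case, which always occurs for $\varepsilon=0$, is not covered by Section 3. We treat it now, and then collect the results in a list of equivalent statements.

**Definition 4.1.** The problem is *calm at $y$* if there is $\gamma>0$ such that
$$\|f(x)-y\|\le\gamma\,d(g(x))\qquad\text{for all }x\in S(y).$$
It has *bounded trade-offs at $y$* if there is $\gamma_0>0$ such that
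$$x\in F,\quad t\ge0,\quad f(x)\le y+te\quad\Longrightarrow\quad\|f(x)-y\|\le\gamma_0t .$$

The first notion is modelled on scalar calmness, see J. V. Burke [16]. The second is a form of the super efficiency of J. M. Borwein and D. Zhuang [17].

**Proposition 4.1.**

*(a) If $x_0$ is a proper ε-solution, then the trade-offs at $y=f(x_0)-\varepsilon$ are bounded.*

*(b) Suppose that the Slater condition holds and the trade-offs at $y$ are bounded. If $f$ is $C$-convex, the problem is calm at $y$. If $f$ is Lipschitz, there is $\gamma>0$ such that*
$$x\in\Delta,\quad t\ge0,\quad f(x)\le y+te\quad\Longrightarrow\quad\|f(x)-y\|\le\gamma\big(t+d(g(x))\big). \tag{4}$$

*Proof.* (a) Let $\mu$ be as in Definition 2.2. If $x\in F$ and $k=y+te-f(x)\in C$, then $\mu k\le t\mu e$. Since $\mu\in\operatorname{int}C^+$, the norm of $k$ is at most a constant times $t$.

(b) We use the error bound argument of S. M. Robinson [18]. Choose $\beta>0$ with $g(x_1)+u\le0$ for $|u|\le\beta$. Given $x\in\Delta$, put
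$$s=d(g(x)),\qquad\theta=s/(\beta+s),\qquad x'=(1-\theta)x+\theta x_1 .$$
There is $u\ge g(x)$ with $|u|=s$. If $s>0$, then $g(x')\le\theta(\beta u/s+g(x_1))\le0$. So $x'\in F$, and this is also true for $s=0$.

Let $f$ be $C$-convex, let $x\in S(y)$, and put $\alpha=\|f(x_1)-y\|$. Then
$$f(x')-y\le(1-\theta)(f(x)-y)+\theta\alpha e\le\theta\alpha e .$$
Hence $f(x')-y\ge-\gamma_0\theta\alpha e$. Together these inequalities give $0\le y-f(x)\le(\gamma_0+1)(\alpha s/\beta)e$, which is calmness.

If $f$ is Lipschitz, then $\|f(x')-f(x)\|\le Ls$ with $L$ independent of $x$. So $f(x)\le y+te$ implies $\|f(x)-y\|\le\gamma_0(t+Ls)+Ls$. ∎

**Theorem 4.1.** *Suppose that $\lambda\circ f$ is convex for some $\lambda\in\operatorname{int}C^+$. An elementary multiplier at $y$ exists in each of the following cases:*

*(B1) the problem is calm at $y$, and either $C$ is polyhedral or $f$ is $C$-convex;*

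*(B2) the Slater condition holds, the trade-offs at $y$ are bounded, and $f$ is either Lipschitz or $C$-convex.*

*Proof.* We may take $y=0$ and, after scaling, $\lambda_0=\lambda$. By Proposition 4.1 the convex case of (B2) is contained in (B1). Let $\gamma$ be the calmness constant in case (B1), and the constant of (4) in the Lipschitz case of (B2). The function
$$\psi(x)=\lambda f(x)+\gamma\,d(g(x))$$
is convex. Suppose that there is no elementary multiplier at $0$. In particular $S(0)\ne\emptyset$. We first show that
$$\text{for every }c\in B\text{ there is }x_c\in S_c(0)\text{ with }\psi(x_c)<0. \tag{5}$$

We use the minimax theorem of K. Fan [19]: if a real function is convex in $x$ on a convex set, and concave and continuous in $z$ on a compact convex set, then $\inf_x\max_z=\max_z\inf_x$. If $\psi\ge0$ on $S_c(0)$, this theorem gives $z\in K^+$ with $|z|\le\gamma$ and $\lambda f+zg\ge0$ on $S_c(0)$.

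Now $\Phi(x,c\otimes z)\le0$ implies $x\in S_c(0)$, and so
$$\lambda\Phi(x,c\otimes z)=\lambda f(x)+zg(x)\ge0 .$$
As $\lambda$ is strictly positive, $\Phi(x,c\otimes z)=0$. Thus $c\otimes z$ would be a multiplier, and (5) is proved.

In case (B1) put $G=\{x\in\Delta:\psi(x)<0\}$. This set is convex, and $\lambda f<0$ on it. Since $|\lambda v|\le\|v\|$, calmness gives $G\cap S(0)=\emptyset$.

*The polyhedral case.* Let $f(x_c)\le tc$ with $t\ge0$. For $c'\in B$ near $c$ we have $c\le2c'$, as one checks on each of the finitely many inequalities defining $C$. Hence $x_c\in S_{c'}(0)$, and $G$ screens $0$. By Proposition 2.2(b), some $x\in G$ has $f(x)\le0$ or $f(x)>0$. Both are impossible.

*The convex case.* Call a nonzero face $C'$ of $C$ *admissible* if
$$x\in G,\quad f(x)\in C'-C\quad\Longrightarrow\quad f(x)\in C'-C' .$$
The cone $C$ itself is admissible. Take an admissible face $C'$ of least dimension and put
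$$Y'=C'-C',\qquad G'=\{x\in G:f(x)\in C'-C\}.$$
The set $G'$ is convex and contains $x_c$ for every $c\in B\cap C'$. We have $f(G')\subset Y'$ and $C\cap Y'=C'$. So $f(G')+C'$ is a nonempty convex subset of $Y'$ that omits $0$. Consequently there is a nonzero functional $\mu$ on $Y'$ which is nonnegative on $f(G')$ and on $C'$.

Let $s\ge0$ be the minimum of $\mu$ on $B\cap C'$, attained at $c$. The functional $\mu-s\lambda$ is nonnegative on $C'$ and vanishes at $c$. Since $tc-f(x_c)\in C\cap Y'=C'$ for some $t$, we get
$$0\le\mu f(x_c)\le s\,\lambda f(x_c).$$
As $\lambda f(x_c)<0$, it follows that $s=0$. Thus $C''=C'\cap\ker\mu$ is a nonzero face of smaller dimension.

Suppose that $x\in G$ and $f(x)=c''-k$ with $c''\in C''$ and $k\in C$. Then $x\in G'$, so $k\in C\cap Y'=C'$. The relation $0\le\mu f(x)=-\mu k$ now gives $k\in C''$. Hence $C''$ is admissible, contrary to the choice of $C'$.

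*The Lipschitz case of (B2).* By Theorem 3.2 we must have $0\in P$. Since the trade-offs are bounded, there is $\bar x\in F$ with $f(\bar x)=0$, and so $\psi(\bar x)=0$. Put $a_c=-\psi(x_c)>0$ and
$$x_{c,b}=\bar x+\frac b{a_c}(x_c-\bar x),\qquad0<b\le a_c .$$
Then $\psi(x_{c,b})\le-b$ and $x_{c,b}\in S_c(0)$.

Fix $c$. By the Lipschitz property, the vectors $f(x_{c,b})/b$ form a bounded subset of $\mathbb R_+c-C$. The closure of this subset is compact, and it is covered by the increasing family of open sets
$$tc+\frac e{4\gamma}-\operatorname{int}C,\qquad t\ge0 .$$
So a single value $t_c$ serves for all $b$. Therefore $c$ has an open neighbourhood $U_c$ in $B$, *independent of $b$*, such that
$$f(x_{c,b})\le\frac b{2\gamma}e+bt_cc'\qquad(c'\in U_c,\ 0<b\le a_c).$$

Cover $B$ by finitely many of the sets $U_c$, and let $b$ be the least of the corresponding numbers $a_c$. Then $\{x:\psi(x)\le-b\}$ screens $\frac b{2\gamma}e$. By Proposition 2.2(b), this set contains a point $x$ with $f(x)>\frac b{2\gamma}e$ or $f(x)\le\frac b{2\gamma}e$. In the first case $\psi(x)>0$. In the second, (4) gives $\psi(x)\ge-b/2$. Both contradict $\psi(x)\le-b$. ∎

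For $C$-convex $f$, this proof and that of Proposition 4.1 use neither the continuity of the data nor the compactness of $\Delta$.

The next example shows that Theorem 4.1 does not follow from any result that produces a supporting hyperplane.

**Example 4.1.** Let $C=\mathbb R^2_+$, $\Delta=[-\frac18,\frac18]^2$ and
$$f(x)=(x_1-x_1^2+x_2^2,\ x_2-x_2^2+x_1^2),\qquad g(x)=-2x_1-x_2 .$$
Neither component is convex, but their sum is linear. We have $f_1<\frac14$ on $\Delta$, and for $t\le\frac14$ the inequality $f_1\le t$ is equivalent to
$$x_1+\sqrt{x_2^2+\tfrac14-t}\le\tfrac12 .$$
So $f_1$ is quasiconvex, and by symmetry so is $f_2$. The Slater condition holds. Writing $u=-g(x)$, we have on $F$
$$2f_1+f_2=u(1+u-4x_1)+3x_1^2\ge0 .$$
Thus $0$ is a proper solution, and Theorem 4.1 gives a multiplier at $0$. One such multiplier is $r=(0,1)$.

Suppose that $\mu f+zg\ge0$ on $\Delta$ for a nonzero $(\mu,z)\in\mathbb R^3_+$. Differentiation at $0$ gives $\mu=z(2,1)$, so $z>0$. But then $\mu f+zg=z(x_2^2-x_1^2)$, which takes negative values. So there is no scalar multiplier.

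**Example 4.2.** Let $C=\mathbb R^2_+$, $\Delta=[-1,1]^2$ and $y=0$.

(a) The convex problem $f=(x_1^2,\,x_1+x_2)$, $g=-x_2$ is calm at $0$. The solution $0$ is not proper, since $f(-t,0)=(t^2,-t)$. So (B1) is strictly weaker than the hypotheses of [2], even for convex data.

(b) Calmness cannot simply be omitted. The convex problem $f=(x_1^2,\,x_2)$, $g=x_2^2-x_1$ satisfies the Slater condition, and $0$ is a solution. No $r$ is a multiplier at $0$: for small $t>0$, use $x=(0,-t)$ if $r_1=0$ and $x=(t,0)$ if $r_1>0$.

(c) Strict positivity of $\lambda$ cannot be omitted. The problem $f=(0,\min(x_1,0))$, $g=-x_1$ satisfies (B1) and (B2), and $f_1$ is convex. Yet $r=0$ fails where $x_1<0$, and every $r\ne0$ fails where $x_1>0$.

We turn to the geometric formulation. The primal map of [2] is $W_\varepsilon(u)=\varepsilon\text{-min}\{f(x):x\in\Delta,\ g(x)\le u\}$. Every point of a compact set lies above a minimal one, so the epigraph $\{(u,y):y\in W_\varepsilon(u)+C\}$ equals
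$$\operatorname{epi}W_\varepsilon=\{(u,y):g(x)\le u\text{ and }f(x)\le y\text{ for some }x\in\Delta\}.$$
The cone $M_R=\{(u,y):y+Ru\in C\}$ has the lineality space $l(M_R)=\{(u,y):y+Ru=0\}$.

**Definition 4.2.** The cone $M_R$ *ε-supports* $\operatorname{epi}W_\varepsilon$ at $(0,y)$ if
$$\big((0,y-\varepsilon)-M_R\big)\cap\operatorname{epi}W_\varepsilon\subset(0,y-\varepsilon)+l(M_R).$$

Unlike [2], we allow contact along the lineality space, which occurs already for scalar linear programs. If $R$ excludes $y-\varepsilon$, the intersection is empty and the distinction disappears.

**Theorem 4.2.** *Let $x_0\in F$, $\varepsilon\in C$ and $y_0=f(x_0)-\varepsilon$. Consider the statements:*

*(a) $x_0$ is an ε-solution.*

*(b) There is an elementary multiplier at $y_0$.*

*(c) For some $R\in L^+(Z,Y)$, the pair $(x_0,R)$ is an ε-saddle point and $f(x_0)\in D_\varepsilon(R)$.*

*(d) $f(x_0)$ is an ε-maximal element of the dual problem.*

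*(e) For some $R\in L^+(Z,Y)$, the cone $M_R$ ε-supports $\operatorname{epi}W_\varepsilon$ at $(0,f(x_0))$.*

*If $y_0\notin f(F)$ and one of (A1), (A2), (A3) holds, these statements are equivalent.*

*If the hypotheses of Theorem 4.1 hold at $y_0$, all five statements are true. In particular they are true for every proper ε-solution under the Slater condition, provided that $f$ is $C$-convex, or that $f$ is Lipschitz and $\lambda\circ f$ is convex for one $\lambda\in\operatorname{int}C^+$.*

*Proof.* We show first that (b) ⇒ (c) ⇒ (d) ⇒ (e) ⇒ (a) without additional hypotheses. Since $\Phi(x_0,R)\le f(x_0)$, we have $f(x_0)\in\Omega(R)+C$ for every positive $R$. Hence $f(x_0)\in D_\varepsilon(R)$ if and only if $R$ is a multiplier at $y_0$.

The supporting property in (e) is also equivalent to $R$ being a multiplier at $y_0$. Indeed, it says that $g(x)\le u$, $f(x)\le y$ and $y+Ru\le y_0$ imply $y+Ru=y_0$. Here $\Phi(x,R)\le y+Ru$, with equality for $(u,y)=(g(x),f(x))$.

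Let $R$ be a multiplier at $y_0$. If $\Phi(x,R)\le\Phi(x_0,R)-\varepsilon$, then both sides are at most $y_0$, so both equal $y_0$. If $\Phi(x_0,R)+\varepsilon\le\Phi(x_0,R')$, then $\Phi(x_0,R)\le y_0$. So $\Phi(x_0,R)=y_0$, and both sides equal $f(x_0)$. Thus $(x_0,R)$ is an ε-saddle point, and (b) implies (c).

Assume (c), and let $y\in D_\varepsilon(R')$ satisfy $y\ge f(x_0)+\varepsilon$. Then $f(x_0)$ belongs to $(y-\varepsilon-C)\cap(\Omega(R')+C)$, so $y=f(x_0)+\varepsilon$. This proves (d).

Statement (d) includes $f(x_0)\in D_\varepsilon(R)$ for some $R$, and so it implies (e).

Assume (e), and let $x\in F$ satisfy $f(x)\le y_0$. Then $\Phi(x,R)\le f(x)\le y_0$, and equality must hold throughout. This proves (a).

Finally, (a) and $y_0\notin f(F)$ give $y_0\notin P$, so Theorem 3.2 yields (b) under any of (A1), (A2), (A3). The remaining assertions follow from Theorem 4.1 and Proposition 4.1(a). ∎

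The $C$-convex case of the last assertion gives Theorems 2.3 and 3.2(b) of [2].

The restriction $y_0\notin f(F)$ disappears after an arbitrarily small increase of the error. If $x_0$ is an ε-solution and $\varepsilon'\ge\varepsilon$, $\varepsilon'\ne\varepsilon$, then $f(x_0)-\varepsilon'\notin P$. So, under (A1), (A2) or (A3), all five statements hold with the error $\varepsilon'$. Without these conditions they hold with the error $\varepsilon'+\eta$, for any $\eta$ as in Theorem 3.3.

All statements of Theorem 4.2 carry the same error because the operator is chosen. When one starts from an arbitrary ε-saddle point $(x_0,R_0)$, the larger error $\varepsilon-R_0g(x_0)$ of [2] is still the one to use.

## 5. CONCLUSION

For continuous problems with convex constraints on a compact convex domain, duality with linear operators needs much less than convexity of the objective. Convex level sets and one convex positive scalarization close the gap, for any ordering cone of the kind considered here. With fewer variables than objectives, convex level sets are enough. For a single objective the scalarization condition is just convexity, so this gain is specific to vector problems.

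Our conditions are sufficient, and we do not claim that they are necessary. We leave open whether the Lipschitz assumption in (B2) can be removed, and whether (B1) extends to nonconvex objectives with nonpolyhedral cones.
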